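# Memory–Communication Trade-offs for Count-based Sliding Windows over Distributed Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sliding-window synopses kept at different sites can be combined when the window is defined by time. Papapetrou, Garofalakis and Deligiannakis (2012) observed that their aggregation fails when the window consists of the last $N$ arrivals in the whole system. We determine the cost of overcoming this obstacle by any method. We consider $k$ sites with $S$ bits of memory each, a coordinator, a common clock, and a time horizon polynomial in $N$. Arrivals carry no global sequence numbers. We prove that tracking the number of true bits in the window with relative error $\epsilon$ takes

$$\tilde\Theta\Big(\min\Big\{N,\ \frac{k}{\epsilon}+\Big(k+\frac1\epsilon\Big)\frac NS\Big\}\Big)$$

bits of communication per $N$ arrivals, where the tilde hides factors polylogarithmic in $N$. The upper bound is deterministic, and the lower bound holds for randomized, interactive protocols. Thus, even for two sites and constant error, either memory or communication can be polylogarithmic, but not both. For fixed $k$ and $\epsilon$, and memory above a polylogarithmic threshold, we also determine the randomized trade-off for the frequency moments $F_p$ with $0\le p\le2$, $p\ne1$. For self-join size it is $\tilde\Theta(1+\sqrt N/S)$.

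## 1. INTRODUCTION

A sliding window restricts a query to recent data. A *time-based* window contains the arrivals of a fixed interval of time, and a *count-based* window contains a fixed number of arrivals. On a single stream, the same small synopses serve both [8, 10].

Distribution separates the two. The ECM-sketch of Papapetrou et al. [14] places an exponential histogram in every cell of a Count-Min array. For time-based windows, the sketches of several sites can be aggregated into a sketch of the interleaved stream. For count-based windows, Section 5.1 of [14] gives an example in which two histograms do not determine the answer, because they have lost the order of the false bits.

That example concerns particular data structures, built without communication. It leaves open whether a better synopsis, randomization, or occasional messages would remove the restriction.

*Example:* Two routers inspect packets and flag the suspicious ones. An operator wants to know whether any of the last $N$ packets, over both routers, was flagged. The answer depends on how many packets one router has seen since the other last raised a flag. The first router could remember all its recent arrival times, which takes much memory. The second could announce every flag, which takes much communication. Or the routers could compare notes whenever a buffer of arrival times fills up. We show that, up to logarithmic factors, nothing beats this compromise. With many routers and a small relative error, the optimal protocol is less obvious. □

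**Our Contributions.** All results are in the model of Section 3.

• **Lower Bounds for Arbitrary Synopses.** For $S\le N/200$, basic counting over a count-based window requires $\Omega(\min\{N,(k+1/\epsilon)N/S\})$ bits per $N$ arrivals. This holds even if the coordinator reads all site memories for free at query time. Continuous tracking also requires $\Omega(\min\{N,k/\epsilon\})$ bits, whatever the memory.

• **A Matching Deterministic Protocol.** Exchanging local synopses whenever a buffer fills costs $\tilde O(k/\epsilon)$ per buffer. We introduce *anchored waves*, which reduce this to an amortized $\tilde O(k+1/\epsilon)$. They meet the lower bounds in all four parameters, up to polylogarithmic factors.

• **Self-Joins and Other Moments.** For fixed $k$, $\epsilon$ and $p\in[0,2]\setminus\{1\}$, and $S$ above a polylogarithmic threshold, randomized tracking of $F_p$ with relative error costs $\tilde\Theta(1+N^{1-\min(p,1/p)}/S)$. In contrast, the additive guarantees of [14] extend to count-based queries without any communication before the query.

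## 2. RELATED WORK

**Sliding-Window Synopses.** Exponential histograms [8] and deterministic waves [10] solve basic counting on one stream with $O(\epsilon^{-1}\log^2N)$ bits. For constant error, the moments $F_p$ with $p\le2$ also take polylogarithmic space [3, 9]. Gibbons and Tirthapura [10] treat a stream split among sites when every item carries its global sequence number. They also prove a linear space bound for a different problem, the position-wise union of streams, and circumvent it by randomization. Our results measure the cost of not being given sequence numbers.

**Distributed Monitoring.** For time-based windows, Chan et al. [4] track counts with $\tilde O(k/\epsilon)$ bits per window and $\tilde O(1/\epsilon)$ bits of site memory. This covers count-based windows when exactly one item arrives per time unit, since the clock then supplies sequence numbers. Cormode and Yi [7] split a window into an expiring part and a growing part, and we use their decomposition.

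The closest work on count-based windows is that of Cormode et al. [6] on random sampling. They show that such windows cost more than time-based ones, because each expiry must be detected exactly. Our term $k/\epsilon$ has the same cause. The term proportional to $N/S$ has no counterpart in their bounds.

Huang et al. [11] show that randomization improves $k/\epsilon$ to $\sqrt k/\epsilon$ for whole-stream counts, when $k\le1/\epsilon^2$. They also prove a space–communication trade-off for frequency tracking, where both resources remain polylogarithmic for fixed $k$ and $\epsilon$. We know of no earlier trade-off for count-based windows. Our lower bounds adapt the usual information argument for the Index problem [13], and the device of examining a randomly chosen site [11, 15].

## 3. PRELIMINARIES

**The Model.** There are $k$ sites, each with a private two-way link to a coordinator. We assume that $N$ is large, $2\le k\le N$, and $1/N\le\epsilon\le1/2$. Time consists of ticks $1,\dots,T$, where $T\ge N^3$ is a fixed polynomial in $N$. In each tick at most one item arrives, at one site. Everyone can read the clock, but ticks may be empty. The *window* is the last $N$ arrivals, or all arrivals if there are fewer. In *basic counting* the items are bits, and we want the number of true bits in the window.

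After the arrival, if any, a tick has polynomially many rounds of communication, in which any party may speak. Messages are self-delimiting. Each is charged for an $O(\log N)$-bit header giving its tick, round, link and direction, so that timing is accounted for. Free headers would change our bounds by at most a logarithmic factor. A *word* is $O(\log N)$ bits.

A site carries $S\ge1$ bits from one tick to the next. The coordinator's memory is unrestricted. Randomized protocols have free access to a shared random string.

In a *tracking* protocol, the coordinator outputs an estimate after every tick. In an *on-demand* protocol, the estimate may also depend on the current memories of all sites, at no charge. Every tracking protocol is thus an on-demand protocol. For each input and each tick, the estimate must have relative error at most $\epsilon$ with probability at least $9/10$. A protocol has *cost* $C$ if, for every integer $j\ge1$, it sends at most $jC$ bits in expectation on every input with at most $jN$ arrivals.

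| Notation | Description |
|---|---|
| $N$ | Window length, in system-wide arrivals |
| $k$, $S$ | Number of sites, and bits of memory per site |
| $n(\tau)$, $n_i(\tau)$ | Arrivals up to tick $\tau$, overall and at site $i$ |
| $B(x)$ | True bits among the first $x$ arrivals |
| $F(\tau)$, $\hat F(\tau)$ | Real and estimated number of true bits after tick $\tau$ |

**Table 1: Notation. In Section 4, counts refer to one epoch.**

**Waves.** We use the following form of the deterministic wave [10], with parameter $0<\eta<1$. A site numbers its true bits. For each $j\le\log T$, it keeps the tick and number of the last $\lceil2/\eta\rceil$ true bits whose number is divisible by $2^j$. These are its *marks*. Let $\hat F_i(\tau)$ be the number of its true bits from its first mark after $\tau$ onwards, or zero if there is no such mark. Put $\hat F=\sum_i\hat F_i$.

LEMMA 1. *For every $\tau$, $(1-\eta)F(\tau)\le\hat F(\tau)\le F(\tau)$.*

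PROOF. Suppose a site has $f\ge1$ true bits after $\tau$. Choose $j$ with $2^j\le\max(1,\eta f)<2^{j+1}$. At least one and at most $\lceil2/\eta\rceil$ of these bits have numbers divisible by $2^j$, so all such bits are marks. At most $2^j-1\le\eta f$ of the $f$ bits precede the first of them. Now sum over the sites. □

**Countdowns.** We also need a standard monitoring primitive [5].

LEMMA 2. *For any $D\le N$, the coordinator can detect the $D$-th next arrival in the tick where it occurs, using $O(k\log N)$ words of communication and $O(1)$ words per site.*

PROOF. While $D\ge2k$, each site signals after every $\lfloor D/2k\rfloor$ local arrivals. At the $k$-th signal, at least $D/4$ and fewer than $D$ items have arrived. The coordinator polls the sites, reduces $D$ accordingly, and restarts. Once $D<2k$, every arrival is reported. □

## 4. ANCHORED WAVES

A wave tells us the *times* of selected true bits. A count-based window requires their *positions* in the interleaved stream. The position of tick $\tau$ is $\sum_i n_i(\tau)$, so each site must learn that $\tau$ matters before it forgets $n_i(\tau)$.

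Sending all marks to every site whose buffer fills would cost $\tilde O(k/\epsilon)$ each time. Two observations lead to a better protocol. First, a true bit followed by about $\Delta/\epsilon$ others needs its position only to within $\Delta$. Such bits take $\Delta$ times more work to find, but we can look for them $\Delta$ times less often. Second, the error allowance $\Delta$ can be divided among the sites in proportion to their traffic, without knowing that traffic in advance.

### 4.1 Maintenance

Fix an integer $1\le s\le N$, and let $m=\lceil6/\epsilon\rceil$. The stream is divided into *epochs* of $N$ arrivals. In each epoch, every site builds a fresh wave with $\eta=1/(m+1)$.

There is one *level* for each $\Delta\in\{1,2,4,\dots,2^{\lceil\log N\rceil}\}$. Level $\Delta$ divides the ticks of the epoch into consecutive *periods*. A period ends at its $s\Delta$-th arrival, or at the end of the epoch. Repeated countdowns of at most $s$ arrivals detect all these boundaries. We describe one level.

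**Ledgers.** The coordinator occasionally *calls* a site. The start of an epoch counts as a call. Each site counts its arrivals since its last call in a variable $u$. After each arrival, it records $u$ and the tick in a *ledger* if

$$u\ge\Big(1+\frac1{2s}\Big)u',$$

where $u'$ is the last recorded value, initially zero. A ledger has $O(s\log N)$ entries, and every value $u\le2s$ is recorded.

For a tick $\tau$ after the last call, define $\tilde n_i(\tau)$ as the site's arrival count at that call plus the last value recorded by tick $\tau$.

**Anchors.** Let $Q$ be the number of true bits in the epoch so far. An index $g$ is *live* if it is a multiple of $\Delta$ and $\max(0,Q-m\Delta)<g\le Q$. For each live index the coordinator keeps an *anchor*, consisting of a tick $\tau_g$ and a position estimate $P_g$. At the end of each period it performs three steps.

1. It polls the sites for their counts of true bits and their values of $u$. It discards anchors whose indices are no longer live.
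2. For each live $g$ such that the $g$-th true bit arrived in this period, it sets $P_g=0$. It lets $\tau_g$ be the earliest tick of the period with $\hat F(\tau_g)\le Q-g$.
3. It calls every site with $u\ge s$, or every site if the epoch is ending. A called site receives the anchor ticks $\tau_g$ later than its previous call. It returns the values $\tilde n_i(\tau_g)$, which are added to the respective $P_g$. It then clears its ledger and resets $u$ and $u'$.

Step 2 does not require entire waves. The coordinator fetches the newest mark of every site. It then repeatedly processes the newest unprocessed mark and fetches the next mark from that site. It stops when the running value of $\hat F$ reaches $m\Delta$ or no marks remain. Since $Q-g<m\Delta$, this determines every $\tau_g$.

### 4.2 Query Answering

After $x$ arrivals of the next epoch, the window consists of those arrivals and the last $N-x$ arrivals of the completed epoch.

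For the completed epoch, the coordinator uses the estimate

$$\hat y=\max\{Q-g+1:\ P_g>x\}.$$

Here $Q$ is that epoch's final count, the maximum ranges over its final anchors at all levels, and $\max\emptyset=0$. The coordinator sorts the values $P_g$ and runs a countdown from each to the next, so it always knows which of them exceed $x$.

For the current epoch, each site reports its number of true bits whenever that number exceeds $1+\epsilon$ times its last report, initially zero. The coordinator adds the latest reports to $\hat y$.

THEOREM 1. *Anchored waves deterministically track basic counting with relative error $\epsilon$. They use $O(s\log^2N+\epsilon^{-1}\log N)$ words per site, and their cost is*

$$O\Big(\Big(k+\frac1\epsilon\Big)\frac Ns\log N+\frac k\epsilon\log^2N\Big)$$

*words. An on-demand variant has the same memory bound and only the first term of the cost.*

PROOF. In the appendix. □

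## 5. LOWER BOUNDS FOR ORDER-PRESERVING AGGREGATION

### 5.1 Bounded Memory

Our hard inputs encode data in the arrival times of false bits. A *slot* consists of $k+1$ consecutive ticks. In slot $v$, site 1 receives one false bit. This bit arrives in the first tick if $X_v=0$, and in the last tick if $X_v=1$. Each site $i\ge2$ may receive a true bit in the $i$-th tick of the slot.

LEMMA 3. *Consider a stream of slots with at most $N$ arrivals. Suppose slot $v$ contains exactly one true bit and later slots contain $b$ true bits, where $b+1\le1/(2\epsilon)$. There is a continuation, independent of $X$, after which $b$ and a correct estimate determine $X_v$. If $b=0$, it suffices to know whether the window contains a true bit.*

PROOF. Append false bits at site 1, one per tick, until the window begins with the second arrival of slot $v$. Their number does not depend on $X$. The window now contains $b+1-X_v$ true bits, and $(1+\epsilon)b<(1-\epsilon)(b+1)$. □

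THEOREM 2. *For $S\le N/200$, every on-demand protocol for basic counting has cost $\Omega(\min\{N,N/(\epsilon S)\})$.*

THEOREM 3. *For $S\le N/200$, every on-demand protocol that decides, with probability $9/10$, whether the window contains a true bit has cost $\Omega(\min\{N,kN/S\})$.*

Both proofs are in the appendix. They divide the stream into $\Theta(N/S)$ blocks, each with more slots than site 1 can remember. Any block could be the last to contain a true bit, so the protocol must prepare for a query about every one of them.

For Theorem 2, a block has up to about $1/\epsilon$ relevant slots, and site 1 must learn something about each. For Theorem 3, many sites receive true bits in one common slot. A site that stays silent might instead have received its bit in a later slot, and site 1 would have forgotten that slot.

In particular, synopses built without communication, as in [14], need more than $N/200$ bits. This holds for every approximation factor, and also for randomized synopses.

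### 5.2 Unbounded Memory

THEOREM 4. *For every $S$, every tracking protocol for basic counting has cost $\Omega(\min\{N,k/\epsilon\})$.*

PROOF. In the appendix. □

### 5.3 The Trade-off

THEOREM 5. *For both deterministic and randomized protocols, the least cost of tracking basic counting is*

$$\tilde\Theta\big(\min\{N,\ k/\epsilon+(k+1/\epsilon)N/S\}\big).$$

*For $S\le N/200$, the least on-demand cost is $\tilde\Theta(\min\{N,(k+1/\epsilon)N/S\})$.*

PROOF. For $S\le N/200$, the lower bounds follow from Theorems 2–4. For larger $S$ we have $(k+1/\epsilon)N/S=O(k/\epsilon)$, and Theorem 4 suffices.

For the upper bounds, let $c$ be a large constant. If $S\ge c\epsilon^{-1}\log^3N$, apply Theorem 1 with $s=\min\{N,\lfloor S/(c\log^3N)\rfloor\}$. Otherwise the claimed bound is $\tilde\Theta(N)$, and the sites forward every arrival. □

## 6. OTHER APPLICATIONS

### 6.1 Self-Joins and Frequency Moments

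Now let items come from $\{0,\dots,T\}$. Let $F_p=\sum_a f_a^p$, where the sum ranges over the items in the window and $f_a$ is the frequency of $a$. Thus $F_0$ is the number of distinct items and $F_2$ is the self-join size. Put $\alpha=p$ for $p<1$, and $\alpha=1/p$ for $p>1$.

THEOREM 6. *Fix $k\ge2$, $\epsilon\in(0,1/2]$ and $p\in[0,2]\setminus\{1\}$. There is a constant $c$ such that, for $S\ge\log^cN$, the least cost of randomized tracking of $F_p$ with relative error $\epsilon$ is $\tilde\Theta(1+N^{1-\alpha}/S)$.*

PROOF. In the appendix. □

The exponent reflects how precisely the window boundary must be located. It takes about $N^\alpha$ arrivals to change $F_p$ by a constant factor, so a run of that length plays the role of one bit.

### 6.2 Queries with Additive Error

For a range with $r$ arrivals, ECM-sketches guarantee error proportional to $r$ for point queries and to $r^2$ for self-joins [14]. These guarantees escape our lower bounds.

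Let each site keep a time-based ECM-sketch with window length $T$, and a wave with $\eta=\epsilon$ that treats every arrival as a true bit. To query the last $r$ arrivals, collect the synopses and choose the largest $\tau$ with $\hat F(\tau)\ge(1-\epsilon)r$. By Lemma 1, the tick just before the $r$-th most recent arrival satisfies this inequality. Hence between $(1-\epsilon)r$ and $r$ arrivals follow $\tau$. Querying the time range after $\tau$ adds at most $\epsilon r$ to the point-query error and $2\epsilon r^2$ to the self-join error.

## 7. CONCLUSIONS

For relative error, the failure of count-based aggregation observed in [14] applies to every small synopsis. Communication can compensate for memory, and anchored waves achieve the best exchange rate for basic counting up to polylogarithmic factors. Randomization gains no more than such factors. The exact logarithmic terms remain open, as does the dependence on $k$ and $\epsilon$ for frequency moments.

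## APPENDIX

PROOF OF THEOREM 1. We first bound the error of an anchor.

LEMMA 4. *At the end of an epoch, every live index $g$ of level $\Delta$ has an anchor. For every $x$:*

*(a) if $P_g>x$, then $B(x)<g$;*

*(b) if $B(x)<g-2(\Delta-1)$, then $P_g>x$.*

PROOF. Let $t_g$ be the tick of the $g$-th true bit. Take $Q$, $F$ and $\hat F$ at the end of the period containing $t_g$. Since $Q$ only grows, $g$ is live then and stays live. We have $\hat F(t_g)\le F(t_g)=Q-g$, so $\tau_g$ exists and $\tau_g\le t_g$. By Lemma 1,

$$F(\tau_g)\le(1+1/m)(Q-g)<Q-g+\Delta.$$

Hence $B(n(\tau_g))=Q-F(\tau_g)\ge g-(\Delta-1)$.

Each site contributes to $P_g$ exactly once, at its first call after the anchor is created. Let $a_i$ be the number of arrivals at site $i$ in the anchor's period. Let $u$ and $u'$ be its counter and last recorded value at tick $\tau_g$, before any reset. The counter was below $s$ when the period began, so $u<s+a_i$.

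The site's error is $n_i(\tau_g)-\tilde n_i(\tau_g)=u-u'\ge0$. If it is nonzero, then $u$ was not recorded. In that case $u>2s$, so $a_i>u-s>u/2$, and

$$u-u'<\frac{u'}{2s}<\frac{u}{2s}<\frac{a_i}{s}.$$

Since $\sum_i a_i\le s\Delta$, the total error is an integer smaller than $\Delta$. Therefore

$$n(\tau_g)-(\Delta-1)\le P_g\le n(\tau_g)\le n(t_g).$$

The upper bound gives (a). The function $B$ grows by at most one per arrival, so the lower bound gives $B(P_g)\ge g-2(\Delta-1)$. This implies (b). □

*Accuracy.* The completed epoch contributes $y=Q-B(x)$ true bits to the window. By (a), $\hat y\le y$.

Suppose $y\ge1$, and take the smallest level $\Delta$ with $y\le m\Delta$. Either $\Delta=1$ or $y>m\Delta/2$. In both cases $3(\Delta-1)\le\epsilon y$. Let $g$ be the smallest multiple of $\Delta$ exceeding $B(x)+2(\Delta-1)$. Then

$$Q-g+1\ge y-3(\Delta-1)\ge(1-\epsilon)y>0.$$

Thus $g\le Q$. Also $g>B(x)\ge\max(0,Q-m\Delta)$, so $g$ is live. By (b), $P_g>x$, and hence $\hat y\ge(1-\epsilon)y$.

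The reports for the current epoch also sum to between $1-\epsilon$ and $1$ times its true count. This proves correctness.

*Memory.* A site holds one wave, $O(\log N)$ ledgers and $O(\log N)$ counters.

*Communication.* Each mark processed in Step 2 increases $\hat F$ by at least one. Steps 1 and 2 therefore take $O(k+\min\{m\Delta,km\log N\})$ words. A call takes $O(m)$ words. The costs per epoch, in words, are as follows.

- Level $\Delta$ has at most $N/(s\Delta)$ complete periods. Over all levels, their first two steps cost $O((N/s)(k+m\log N))$.
- A call before the end of the epoch clears at least $s$ arrivals from a counter. There are at most $N/s$ such calls per level, costing $O((N/s)m\log N)$ overall.
- The last periods and final calls of all levels cost $O(km\log^2N)$.
- Countdowns for period boundaries cost $O((N/s)k\log N)$.
- Countdowns for the $O(m\log N)$ values $P_g$ cost $O(km\log^2N)$.
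- Reports for the current epoch cost $O(km\log N)$.

Their sum is the stated bound.

*On-demand variant.* Treat the whole stream as one epoch, with the same levels. At query time, the coordinator uses the site memories to simulate ending the epoch. It returns $\hat y$ for $x=\max(0,n-N)$, where $n$ is the number of arrivals so far. The accuracy proof applies because $y\le N$. Only the first, second and fourth costs remain. □

For the next two proofs, $H$ and $I$ denote entropy and mutual information in bits, and $d$ denotes total variation distance.

LEMMA 5. *(a) A random binary string $\Pi$ satisfies $H(\Pi)\le1/20+6\,\mathbb E|\Pi|$.*

*(b) If $V=(V_1,\dots,V_n)$ has independent coordinates, then for any $Z$,*

$$\frac1n\sum_j\mathbb E\,d\big(\mathrm{law}(V_j\mid Z),\mathrm{law}(V_j)\big)\le\sqrt{\frac{I(V;Z)}{2n}}.$$

PROOF. For (a), the weights $\frac{31}{32}64^{-|\pi|}$ form a probability distribution on binary strings, and entropy is at most cross-entropy. For (b), combine Pinsker's inequality, Jensen's inequality, and $\sum_jI(V_j;Z)\le I(V;Z)$. □

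PROOF OF THEOREM 2. Let

$$\ell=\min\{\lfloor1/(2\epsilon)\rfloor,S\},\qquad q=\lceil50S/\ell\rceil,\qquad n=\ell q.$$

Then $50S\le n\le51S$. A block consists of $\ell$ consecutive groups of $q$ slots. The input of site 1 is a uniform $X\in\{0,1\}^{\ell\times q}$. In group $a$, site 2 receives one true bit, in an independent uniform slot $J_a$. Other sites receive nothing. A block has at most $52S$ arrivals, and the input consists of $\lfloor N/(52S)\rfloor$ independent blocks.

Fix a block. Let $W$ consist of the random string and all earlier inputs. Let $\Pi$ be the transcript during the block, let $M$ be the memory of site 1 at its end, and put $Z=(W,\Pi,M)$.

Given $W$, a transcript occurs exactly when each party's behavior is consistent with it. The pairs $(X,J)$ producing it therefore form a product set, so $X$ and $J$ are independent given $(W,\Pi)$. Since $M$ is a function of $(W,\Pi,X)$, they are also independent given $Z$, and

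$$I(X;Z)\le H(\Pi)+S,\qquad I(J;Z)\le H(\Pi).$$

The pair $(Z,J)$ determines the state of every party at the end of the block. For each $a$, we can therefore simulate the continuation of Lemma 3 in place of the later blocks. This gives a guess for $X_{a,J_a}$, computed from $(Z,J)$, that is correct with probability at least $0.9$.

Put $\beta_{a,j}(Z)=|\Pr[X_{a,j}=1\mid Z]-1/2|$, which lies in $[0,1/2]$. By conditional independence, the guess succeeds with probability at most $1/2+\mathbb E\,\beta_{a,J_a}(Z)$. Replacing the conditional law of $J_a$ by the uniform law changes this expectation by at most half their expected distance. Averaging over $a$ and applying Lemma 5(b) to $X$ and to $J$ gives

$$0.4\le\sqrt{\frac{H(\Pi)+S}{2n}}+\frac12\sqrt{\frac{H(\Pi)}{2\ell}}.$$

If $H(\Pi)\le\ell/2$, the right side is at most $\sqrt{0.015}+0.25<0.4$. Hence $H(\Pi)>\ell/2$, and Lemma 5(a) gives $\mathbb E|\Pi|\ge\ell/14$.

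Summing over the blocks gives $\Omega(N\ell/S)$ expected bits on inputs with at most $N$ arrivals. □

PROOF OF THEOREM 3. Let $K=\min\{k-1,S\}$ and $n=100S$. A block has $n$ slots, with $X$ uniform in $\{0,1\}^n$. Sites $2,\dots,K+1$ each receive a true bit in the same slot $u$, chosen uniformly and independently of $X$. The input consists of $\lfloor N/(101S)\rfloor$ independent blocks.

Fix a block, and define $W$, $\Pi$ and $M$ as before. It suffices to prove that $\mathbb E|\Pi|>K/100$, so suppose otherwise.

Put $Z=(W,u,\Pi,M)$. Lemma 5(a) gives $H(\Pi)\le S$, so $I(X;Z)\le2S$. Choose a uniform slot $v$ and a uniform site $i\in\{2,\dots,K+1\}$, independently of everything else. By Lemma 5(b), every guess for $X_v$ computed from $(Z,v,i)$ succeeds with probability at most

$$\frac12+\sqrt{\frac{2S}{2n}}=0.6. \tag{1}$$

We construct a better guess. Consider three runs of the block with the same $W$ and $X$:

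- In the *original* run, all $K$ true bits arrive in slot $u$.
- In the *shifted* run, they all arrive in slot $v$.
- In the *hybrid* run, site $i$ receives its bit in slot $v$, and the others receive theirs in slot $u$.

The first two runs have the same distribution, and $i$ is independent of both. Hence the link of site $i$ is unused in both with probability at least $1-2\,\mathbb E|\Pi|/K\ge0.98$. Call this event $\mathcal E$.

On $\mathcal E$, the hybrid run has transcript $\Pi$. To see this, suppose that it agrees with the original transcript up to some round. Every party except site $i$ then has the same view as in the original run. Site $i$ has received no message in the block, so it has the same view as in the shifted run and stays silent. Thus the next round agrees as well.

On $\mathcal E$, the final state of the hybrid run can therefore be computed from $(Z,v,i)$. Site 1 has memory $M$. The inputs and messages of all other parties are known.

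If $v>u$, slot $v$ holds exactly one true bit in the hybrid run, and none follows it. Given the hybrid state, Lemma 3 then recovers $X_v$ with probability at least $0.9$. If $v\le u$, we guess zero. Since $\Pr[v>u]\ge0.495$, this rule succeeds with probability at least $0.5+0.4\cdot0.495=0.698$.

Using the state computed from $(Z,v,i)$ changes the guess only outside $\mathcal E$. The resulting success probability is at least $0.678$, contradicting (1). □

PROOF OF THEOREM 4. Let $\ell=\min\{\lfloor1/(2\epsilon)\rfloor,\lfloor N/k\rfloor\}$. Site 1 first receives $N$ bits, which are true exactly at positions $k,2k,\dots,\ell k$.

Next come $\ell$ phases of $2k$ ticks. In tick $i$ of a phase, for $2\le i\le k$, site $i$ receives a false bit if an independent fair coin shows heads. From tick $k+1$, site 1 receives one false bit per tick until the phase has $k$ arrivals. The $a$-th true bit expires exactly at the last arrival of phase $a$.

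Fix a phase $a$ and a site $i\ge2$. Couple two runs that share the random string and all coins except this site's coin in this phase. Let $t$ be the tick of the phase's last arrival in the heads run. Up to $t$, all other sites have identical inputs in both runs. The correct answers at $t$ are $\ell-a$ and $\ell-a+1$, and no estimate is valid for both.

If the link of site $i$ is unused during the phase in both runs, the coordinator gives the same answer in both at $t$, so one run errs. This has probability at most $0.2$. The probabilities that the link is used, given heads and given tails, therefore sum to at least $0.8$. Unconditionally, it is used with probability at least $0.4$.

Summing over sites and phases gives $0.4(k-1)\ell=\Omega(\min\{N,k/\epsilon\})$ expected messages on at most $2N$ arrivals. □

PROOF OF THEOREM 6. *Lower bound.* Let $D=\lceil4N^\alpha\rceil$ and $A=N^{\min(p,1)}$. In the proof of Theorem 3, stretch every tick into $D$ ticks. Replace each false bit by $D$ *filler* items, and each true bit by a *burst* of $D$ items, as follows.

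- For $p<1$, the filler is item $0$, and a burst consists of the items $1,\dots,D$.
- For $p>1$, the filler is the current tick number, and a burst consists of $D$ copies of item $0$.

A window containing only filler has $F_p\le A$. A window containing a whole burst has $F_p\ge4A$. Relative error $1/2$ distinguishes the two. Hence Lemma 3 holds for $b=0$, by appending filler until the window begins with the second group of $D$ items in slot $v$.

The rest of the proof is unchanged, except that there are $\lfloor N/(101SD)\rfloor$ blocks. If this number is positive, the cost is $\Omega(N^{1-\alpha}/S)$. Otherwise the claimed bound is $\Omega(1)$, which holds because the coordinator must distinguish no arrivals from one arrival.

*Tools for the upper bound.* Fix a small constant $\beta>0$. We use two known results.

First, $F_p$ has sketches of polylogarithmic size with any fixed relative error and any inverse-polynomial failure probability [1, 2, 12]. With a shared seed, the sketch of a multiset union is computable from the sketches of its parts. We only sketch unions of at most $2k$ intervals of local streams. There are $T^{O(k)}$ such unions, so with probability at least $0.9$ all estimates are accurate. We assume this event, with relative error at most $\beta/4$.

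Second, given sufficiently accurate sketches, a smooth histogram [3] maintains $O(\log N)$ *checkpoints* in a stream of at most $N$ items. Each checkpoint is an arrival, stored with a sketch of the suffix that starts there. An item can become a checkpoint only when it arrives. Every nonempty suffix $y$ contains a checkpoint whose suffix $y^\circ$ satisfies

$$F_p(y^\circ)\ge(1-\beta)F_p(y). \tag{2}$$

*Protocol.* Use epochs of $N$ arrivals, detected by countdowns, with a fresh smooth histogram at each site in each epoch. Let $h=\lceil\beta N^\alpha\rceil$. Each site logs the tick of every $h$-th local arrival.

When its log has $s=\Theta(S/\log N)$ entries, and at the end of the epoch, a site obtains the ticks of all current checkpoints through the coordinator. For those later than its previous exchange, it reports its arrival count at that tick, rounded down to a multiple of $h$. It then clears the log. Summing these reports underestimates the position of each surviving checkpoint by at most $k(h-1)\le k\beta N^\alpha$.

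At the end of the epoch, the coordinator collects the checkpoints and their sketches. Using countdowns, it drops a checkpoint once the number $x$ of arrivals in the next epoch reaches the checkpoint's estimated position.

Each site also sends a sketch of its arrivals in the current epoch whenever their estimated $F_p$ exceeds $1+\beta/4$ times the last estimate sent. Its current arrivals $y$ and its last reported arrivals $y^\circ$ then satisfy (2).

The coordinator merges the latest report and the oldest remaining checkpoint of every site, and outputs the resulting estimate. An epoch has at most $N/(sh)+k$ exchanges and $O(\log N)$ reports and countdowns, each of polylogarithmic cost. This gives the claimed bound. On the failure event, the cost can be capped by stopping the protocol if it exceeds this budget.

*Accuracy.* Let $w$ be the window, and let $z$ be the multiset represented by the merged sketch. Positions are never overestimated, so $z\subseteq w$.

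Put $\phi=F_p$ for $p<1$ and $\phi=F_p^{1/p}$ for $p>1$. This function is monotone and subadditive, and it equals one on a single item. A full window has $\phi(w)\ge N^\alpha$.

Remove from $w$ any arrivals at positions $x+1,\dots,x+k(h-1)$ of the completed epoch. In the first epoch, nothing is removed. This decreases $\phi$ by at most $k\beta\,\phi(w)$, and no checkpoint in what remains has been dropped. What remains is a union of at most $2k$ pieces: one suffix and one current-epoch stream per site. For each piece $y$, the multiset $z$ contains a part $y^\circ$ satisfying (2).

Replacing $y$ by $y^\circ$ in any union decreases $\phi$ by at most $\sqrt\beta\,\phi(y)$. For $p<1$, concavity bounds the decrease by $\phi(y)-\phi(y^\circ)\le\beta\phi(y)$. For $p>1$, the triangle inequality and superadditivity of $F_p$ bound it by

$$\phi(y-y^\circ)\le\big(F_p(y)-F_p(y^\circ)\big)^{1/p}\le\beta^{1/p}\phi(y).$$

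Consequently

$$(1-k\beta-2k\sqrt\beta)\,\phi(w)\le\phi(z)\le\phi(w).$$

Choosing $\beta$ small enough in terms of $k$ and $\epsilon$ completes the proof. □
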